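# Learning Needs Exponentially More Memory Than the Policy Class Under Partial Observability: Matching Bounds for Frame Stacking

Claude

*Autonomous unpublished manuscript*

## Abstract

A common remedy for partial observability is to show the agent its last $m$ actions and observations. We determine how large $m$ must be before actor-critic learning can no longer come to rest at a bad policy. The answer is exponential in the discount horizon $H$, even when a nearly perfect policy needs no memory at all.

We construct one partially observed Markov decision process (POMDP), of size polynomial in $H$, in which always favouring the same action earns almost the maximum reward. Conservative policy iteration with exact expected updates, started from the uniform policy, converges there to a strict equilibrium that earns almost nothing. This happens for every stack length from order $H$ up to exponential in $H$, and for every TD($\lambda$) critic, including the unbiased one.

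Conversely, in every finite POMDP with state set $\mathcal S$, every equilibrium loses at most $10(\log|\mathcal S|/m)^{\alpha}$ in normalized discounted value. Here $\alpha=\log\beta/\log\epsilon$, where $\beta$ is the discount factor and $\epsilon$ is the smallest action probability. No filter stability, mixing or observability is assumed, and the exponent is sharp up to a factor $1+3\epsilon$. The exponential cost comes from sliding the window. If the stack is instead emptied every $m$ steps, every equilibrium loses at most $H/m$.

## 1 Introduction

Partial observability can hurt an agent in two ways. Its policy class may contain no good policy, or its learning rule may settle on a poor one although a good one is available. Gözel (2026) calls these losses the *policy-class gap* and the *learning gap*, and solves a linear-quadratic example in which the second is several times the first. In that example the cause is a biased critic. A longer lookahead repairs it, while stacking 32 past observations made no difference in experiments.

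This leaves the general question open. Does memory close the learning gap, and how much of it is needed? Existing guarantees for finite windows rely on filter stability, which says that the distant past hardly affects the belief about the present state. Under that assumption both gaps shrink together, so those results cannot tell them apart.

We answer the question for all finite POMDPs. Enough memory always closes the learning gap. For accuracy $\Delta$, the stack length needed in the worst case is

$$
m=\exp\Big(\Theta\big(H\,\log\tfrac1\epsilon\,\log\tfrac1\Delta\big)\Big),
$$

up to a factor $\log|\mathcal S|$. The lower bound holds in an environment whose policy-class gap is negligible without any memory.

**Why the learner stays where it is.** An agent with a sliding stack can remember doing something after it has forgotten why. Suppose that an unusual sequence of actions leads to a prize. Suppose also that a rare announcement both spoils the prize and prompts the agent to act unusually.

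An agent close to the prize sees its own unusual actions and no announcement. Either exploration noise produced those actions, or an announcement has just left the stack. Noise has probability exponentially small in the length of the sequence. An announcement at just the right moment can have probability polynomial in $1/m$. Until $m$ is exponentially large the second explanation wins, and the agent correctly concludes that there is nothing to collect. The value of the prize then never propagates back to the start of the sequence.

**Contributions.**

- *A universal forgetting rate* (§3). Under any policy, a stack of $m$ frames discards at most $\log|\mathcal S|/m$ nats per step about the hidden state. Critic bias therefore vanishes at a polynomial rate.
- *A guarantee for every POMDP* (§4). All equilibria become near-optimal as $m$ grows, for every $\lambda$.
- *An exponential lower bound* (§5). One small environment defeats exponentially many stack lengths, from the uniform initial policy.
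- *The memory law* (§6). The two bounds match in the horizon, the exploration level and the accuracy.
- *A design choice that removes the exponential* (§7). Emptying the stack periodically makes $H/\Delta$ frames sufficient.

As in Gözel (2026), the statements concern expected updates. We make no claim about sample complexity. Section 8 gives the scope of each result.

## 2 Setting: a finite POMDP and a finite memory

### 2.1 Environment

States, actions and observations lie in finite sets $\mathcal S,\mathcal A,\mathcal Y$. Given $(S_t,A_t)$, the pair $(S_{t+1},Y_{t+1})$ is drawn from a fixed kernel. The reward is $R_t=r(S_t,A_t,Y_{t+1})\in[0,1]$. It is used for learning, and it may or may not be shown in the observation.

A *frame* is a pair $X_{t+1}=(A_t,Y_{t+1})$. A *memory* is a finite-valued process with a deterministic update $W_{t+1}=\varphi(W_t,X_{t+1})$. The main example is the *$m$-stack*, $W_t=(X_{t-m+1},\dots,X_t)$.

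**Notation.** The discount factor is $\beta\in[\frac12,1)$. The exploration floor is $\epsilon$, with $0<\epsilon\le\min(\frac1{16},\frac1{|\mathcal A|})$, and $\mathcal P_\epsilon$ is the set of distributions that give every action probability at least $\epsilon$. Put

$$
H=\frac1{1-\beta},\qquad \alpha=\frac{\log\beta}{\log\epsilon}\le\frac14 .
$$

Thus $1/\alpha$ is within a factor two of $H\log(1/\epsilon)$. Logarithms are natural, and $\|Z\|=(\mathbb E Z^2)^{1/2}$.

### 2.2 Learning algorithm

A policy $\pi$ assigns a distribution in $\mathcal P_\epsilon$ to each memory state. It makes $(S_t,W_t)$ a finite Markov chain, whose recurrent classes do not depend on $\pi$. We fix one class and run the chain in stationarity, with time indexed by $\mathbb Z$. Only memory states of positive probability are considered. The average reward is $J(\pi)=\mathbb E R_t$.

The critic $v$ is the tabular TD($\lambda$) fixed point, for some $\lambda\in[0,1]$:

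$$
G_t=\sum_{j\ge0}(\beta\lambda)^j\big[R_{t+j}+\beta(1-\lambda)v(W_{t+j+1})\big],
\qquad v(w)=\mathbb E[G_t\mid W_t=w]. \tag{1}
$$

The map $v\mapsto\mathbb E[G_t\mid W_t]$ is a sup-norm contraction that preserves the range $[0,H]$. So $v$ is unique, linear in the reward, and takes values in $[0,H]$. Taking expectations in (1) gives $(1-\beta)\mathbb E\,v(W_t)=J(\pi)$.

The actor is driven by $\hat Q(w,a)=\mathbb E[G_t\mid W_t=w,A_t=a]$. The difference $\hat Q-v$ is the expected generalized advantage estimate (Schulman et al., 2016). At $\lambda=1$, $\hat Q$ is the true expected return.

A policy is an *equilibrium* if $\pi(w)$ maximizes $p\cdot\hat Q(w,\cdot)$ over $p\in\mathcal P_\epsilon$ at every $w$. These are the fixed points of the projected expected policy-gradient update. They exist by Kakutani's theorem, because $\hat Q$ is continuous in $\pi$. An equilibrium is *strict* if every maximizer is unique. By continuity, all nearby policies then have the same greedy actions, so a strict equilibrium attracts the expected update locally.

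For global behaviour we use the actor

$$
\pi_{k+1}=(1-h_k)\,\pi_k+h_k\,\pi_k^{+},\qquad h_k\in(0,1],\quad \sum_k h_k=\infty, \tag{2}
$$

where $\pi_k^+$ is the maximizer just described, computed under $\pi_k$. This is the improvement rule of Jaakkola et al. (1995) and of conservative policy iteration (Kakade and Langford, 2002). With $h_k=1$ it is policy iteration.

### 2.3 The reference value

Let $b(w)$ be the law of $S_t$ given $W_t=w$. Let $V^*(b)$ be the optimal discounted value from belief $b$, over all history-dependent controllers with action distributions in $\mathcal P_\epsilon$. Define

$$
\Gamma(\pi)=(1-\beta)\,\mathbb E\,V^*(b(W_t))-J(\pi).
$$

This is the gain available to a controller that takes over at a random time, inherits the agent's memory, knows the model and forgets nothing afterwards. Such a controller can imitate every policy in the agent's class, so $\Gamma$ bounds the discounted learning gap.

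It also controls average reward. If some such controller collects at least $gT-\tau$ in expectation over $T$ steps, for all $T$ and from every state, then summation by parts gives $J(\pi)\ge g-\tau/H-\Gamma(\pi)$.

## 3 How fast a stack forgets, and the consequence for the critic

Let $\tilde b_{t+1}$ be the law of $S_{t+1}$ given $(W_t,X_{t+1})$. Since $A_t$ is independent of $S_t$ given $W_t$, this is the ordinary Bayes update of $b(W_t)$. The agent then discards something and is left with $b(W_{t+1})$. We call

$$
\iota=\mathbb E\,\mathrm{KL}\big(\tilde b_{t+1}\,\|\,b(W_{t+1})\big)=I(S_{t+1};W_t,X_{t+1}\mid W_{t+1})
$$

the *forgetting rate*.

**Lemma 1 (Forgetting rate of a stack).** *For the $m$-stack, in every finite POMDP and under every policy, $\iota\le\log|\mathcal S|/m$.*

*Proof.* For $0\le\ell\le m$, let $\hat b^\ell_t$ be the output of the Bayes filter that starts from the uniform prior and reads the last $\ell$ frames. It is a function of $W_t$, and it gives $S_t$ positive mass almost surely. Put

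$$
K_\ell=\mathbb E\log\frac{b(W_t)(S_t)}{\hat b_t^\ell(S_t)}=\mathbb E\,\mathrm{KL}\big(b(W_t)\,\|\,\hat b_t^\ell\big).
$$

Then $K_m\ge0$ and $K_0\le\log|\mathcal S|$.

Fix $\ell<m$ and condition on $(W_t,A_t)$. Pass both $b(W_t)$ and $\hat b^\ell_t$ through the kernel $s\mapsto(s',y)$. Data processing, followed by the chain rule in $y$, gives

$$
K_\ell\ \ge\ \mathbb E\log\frac{\tilde b_{t+1}(S_{t+1})}{\hat b^{\ell+1}_{t+1}(S_{t+1})}=\iota+K_{\ell+1}.
$$

The equality follows by multiplying and dividing by $b(W_{t+1})(S_{t+1})$. Sum over $\ell$. ∎

The belief given the stack may be far from the belief given the whole past. The lemma says only that little is lost in any one step, and that is enough.

Let $d_t$ be the total variation distance between $\tilde b_{t+1}$ and $b(W_{t+1})$. Pinsker's inequality gives $\|d_t\|^2\le\iota/2$.

**Proposition 1 (The critic).** *For every memory, policy and $\lambda$,*

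$$
\Big|\hat Q(W_t,A_t)-\mathbb E[R_t+\beta v(W_{t+1})\mid W_t,A_t]\Big|\le H\,\mathbb E[d_t\mid W_t,A_t]. \tag{3}
$$

*Moreover, $\hat Q(W_t,A_t)$ is within $H^2\sqrt{2\iota}$ in $L^2$ of its unbiased value at $\lambda=1$.*

The proof is in Appendix A. A stack of length polynomial in $H$ and $\log|\mathcal S|$ therefore makes the critic accurate in mean square, in every POMDP. The exponential requirement has a different source.

## 4 Fixed points of the expected update: a bound for every POMDP

Lemma 1 describes what the agent usually experiences. An improvement may require a long run of actions that it seldom takes, and the next theorem prices that difference.

**Theorem 1 (Upper bound).** *In every finite POMDP, for every memory and every $\lambda\in[0,1]$, each equilibrium satisfies $\Gamma\le10\,\iota^{\alpha}$. In particular, for the $m$-stack,*

$$
\Gamma\le10\left(\frac{\log|\mathcal S|}{m}\right)^{\alpha}.
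$$

The proof is in Appendix A. A deviation of length $k$ occurs by exploration with probability at least $\epsilon^k$. Forgetting is therefore harmless along it while $\epsilon^k\gg\iota$. Anything beyond that depth is discounted by $\beta^k\approx\iota^\alpha$.

The exponent is very small. At $\beta=0.99$ and $\epsilon=0.01$ it is about $0.002$. The next two sections show that this slow rate is real.

## 5 An environment in which memory does not help

### 5.1 Construction

Let $n$ be a large multiple of four, and put

$$
\delta=(10\epsilon)^{n/4},\qquad \gamma=n\delta,\qquad \eta=e^{-n/40},\qquad \eta'=\tfrac1{10}\,\eta\,e^{-n/100}.
$$

The actions are $0$ and $1$.

**Rounds.** Time is divided into *slots* of $n$ steps, and slots into *rounds* of four. A round is *open* if its first slot contains at least $n/4$ ones. It is *complete* if it is open and its second and fourth slots each contain at least $3n/4$ ones. The third slot is only a delay.

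**Announcements.** Each slot is, independently with probability $\delta$, an *announcement*. Its $n$ observations then display independent uniform signs $c_1,\dots,c_n\in\{\pm1\}$. When the slot ends, this code becomes *pending* and replaces any earlier one.

The second slot of an open round uses up the code, if any, that is pending when it begins. At its $i$-th step we set $\chi_t=c_i$. At all other times, and when no code is pending, $\chi_t=0$.

**The lock.** A hidden lock is *armed*, *won* or *lost*. Call a slot *closing* if it is an announcement or the last slot of an open round. At the end of a closing slot, an armed lock becomes won if the slot ends a complete round, and lost otherwise. After that, at the end of every slot, the lock is re-armed with probability $\gamma$, whatever its state. Let $L_t=1$ when the lock is won and $L_t=0$ otherwise.

**Observations and rewards.** The observation $Y_t$ shows the position of step $t$ in its round, the number of ones played so far in that round's first slot, and the announced sign if there is one. The reward is

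$$
R_t=(1-2\eta)L_t+\eta+
\begin{cases}
\eta'\,(\chi_t-\tfrac12)\,A_t&\text{in second slots},\\[2pt]
-\eta\,A_t&\text{elsewhere}.
\end{cases} \tag{4}
$$

The environment need not store whole codes. For each code it draws a hidden uniform index $I$, stores only $(I,c_I)$, and uses $n\chi_t\mathbf 1\{I=i\}$ in place of $\chi_t$ in (4). The index is independent of all frames, so expected rewards given the frames are unchanged, and we calculate with (4). For large $n$, rewards lie in $[0,1]$. There are $O(n^5)$ states and $O(n^2)$ observations.

None of this depends on $m$, $\lambda$ or $\beta$.

### 5.2 Where learning goes

For the $m$-stack, define the *target* action to be $1$ if $\chi_t=+1$ and the observation that displayed this sign is still in the stack. Otherwise the target is $0$. The target is a function of the observations in the stack, since a stack containing the sign also contains everything that followed it.

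Let $\pi_q$ play the target with probability $1-q$. Thus $\pi_{1/2}$ is the uniform policy.

**Theorem 2 (Lower bound).** *There is an absolute constant $n_0$ such that the following holds for all $\epsilon\le1/16$ and all $n\ge n_0$ divisible by four. Let*

$$
n<m\le\epsilon^{-n/100},\qquad \lambda\in[0,1],\qquad H\le e^{n/100}.
$$

*(a) The policy that ignores its input and plays $1$ with probability $1-\epsilon$ has $J\ge1-3e^{-n/40}$.*

*(b) Under $\pi_q$, for every $q\in[\epsilon,\frac12]$, the target has the strictly larger value of $\hat Q$ at every stack. Hence $\pi_\epsilon$ is a strict equilibrium, and the actor (2) converges to it from the uniform policy.*

*(c) This equilibrium has $J(\pi_\epsilon)\le3e^{-n/40}$ and $\Gamma(\pi_\epsilon)\ge\frac9{10}\beta^{8n}-3e^{-n/40}$.*

In average reward, the policy-class gap is almost zero and the learning gap is almost one, the largest value possible. The theorem includes $\lambda=1$, so lookahead does not repair the failure.

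The central fact is that no stack makes the prize look likely. This includes stacks in which the agent has played a round perfectly and is one step from finishing it.

**Lemma 2 (The prize is invisible).** *Under the hypotheses of Theorem 2, for every $q\in[\epsilon,\frac12]$, every $(w,a)$ and every $j\ge0$, the policy $\pi_q$ satisfies*

$$
\mathbb P(L_{t+j}=1\mid W_t=w,A_t=a)\le e^{-n/20}.
$$

Two effects share the work. Early in learning, when $q$ is large, the agent opens rounds so often that the lock is almost never armed. Later the lock is almost always armed, but by then the agent has learned to copy announcements. A second slot full of ones is then better explained by a forgotten announcement than by noise, and an announcement means that the lock is no longer armed. Appendix B proves the lemma and the theorem.

## 6 The memory law

The two theorems together determine the stack length that learning needs.

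**Corollary 1 (Memory law).** *There is an absolute constant $H_0$ such that the following holds for $H\ge H_0$, $\epsilon\le1/16$, $0<\Delta\le1/4$ and every $\lambda$.*

*(i) In every finite POMDP, if $m\ge(10/\Delta)^{1/\alpha}\log|\mathcal S|$, then every equilibrium has $\Gamma\le\Delta$.*

*(ii) There is one POMDP, with $O\big((H\log\frac1\Delta)^5\big)$ states, in which the actor (2) converges from the uniform policy to an equilibrium with $\Gamma>\Delta$ whenever*

$$
H\log\tfrac1\Delta\le m\le(2\Delta)^{-1/(1000\alpha)} .
$$

*Proof.* Part (i) is Theorem 1. For (ii), let $n$ be the largest multiple of four with $\beta^{8n}\ge2\Delta$. Then $n<H\log\frac1\Delta$. If $H_0$ is large,

$$
n\ge\frac{\log(1/2\Delta)}{10\log(1/\beta)}\ge\frac H{20}\log\frac1{2\Delta}.
$$

It follows that $n\ge n_0$, $H\le e^{n/100}$, $3e^{-n/40}\le\Delta/2$ and $\epsilon^{-n/100}\ge(2\Delta)^{-1/(1000\alpha)}$. Apply Theorem 2. ∎

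We have not optimized the constant $1000$. If the environment may depend on $m$, a simpler construction almost attains the exponent of Theorem 1.

**Theorem 3 (The exponent).** *Fix $\beta\in[\frac12,1)$ and $\epsilon\le1/16$. For all large $m$ there is a POMDP with two actions and at most $m^2$ states, with rewards shown in the observations, in which one $m$-stack policy is a strict equilibrium for every $\lambda$ and has*

$$
\Gamma\ge m^{-(1+3\epsilon)\alpha}.
$$

*Its critic equals the true value given the entire history.*

The proof is in Appendix C. At $\epsilon=0.01$, Theorems 1 and 3 determine the worst-case exponent to within three percent.

## 7 What the memory should forget

A sliding stack loses a frame at every step, so every plan must be carried out while the agent is forgetting. This can be avoided. The *emptied stack* accumulates frames and is cleared whenever its length would reach $m$. At every moment it holds less information than the $m$-stack.

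**Proposition 2 (Forgetting in blocks).** *With the emptied stack, in every finite POMDP and for every $\lambda$, each equilibrium has $\Gamma\le H/m$.*

The proof, in Appendix A, is backward induction under perfect recall. It shows that $H/\Delta$ frames suffice, where a sliding stack can need exponentially many.

The opposite choice is to leave the actions out of the frames. Lemma 1 then no longer applies, and no stack length need be enough.

**Proposition 3 (Stacks without actions).** *There is a POMDP with the following property. If the memory holds the last $m\ge1$ observations only, then for every $m$ there is an equilibrium with $J=(1-p)/4$, where $p$ is $1-2\lambda$ clipped to $[\epsilon,1-\epsilon]$. A memoryless policy attains $(1-\epsilon)/4$.*

*Proof.* Rounds have two steps, and the step is observed. In the first, the agent plays $a\in\{0,1\}$, a hidden fair bit $\theta$ is drawn, and the agent is shown $y=\max(\theta,a)$. In the second it receives the round's only reward, $\theta(1-a)$, whatever it does.

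Suppose it plays $1$ with probability $p$ regardless of its memory. Rounds are then independent, and the expected reward given $y$ is $y(1-p)/(1+p)$. The expected return given the current observation has TD errors of mean zero given all past observations, so it solves (1) for every $m$ and $\lambda$. At the first step,

$$
\hat Q(w,1)-\hat Q(w,0)=\frac\beta2\Big[(1-\lambda)\frac{1-p}{1+p}-\lambda\Big]=\frac\beta2\cdot\frac{1-2\lambda-p}{1+p}.
$$

The stated $p$ is therefore an equilibrium. ∎

Here lookahead helps and stacking does nothing. Gözel (2026) reports the same pattern, also with a stack of observations only. The missing actions are a possible explanation of that experiment, although we have not shown this for its linear-quadratic model.

## 8 Limitations

Convergence from the uniform policy is proved for the actor (2). For ordinary and natural gradient actors, we show only that the bad equilibrium is locally attracting. Theorem 1 and Proposition 2 describe all equilibria, but they do not assert that an actor converges.

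Actors and critics are tabular. A function class that cannot represent the copying behaviour of §5 may avoid that trap. In Theorem 2 rewards are used for learning but are not stored in the frames; in Theorem 3 they are stored.

The lock of §5 re-arms on an exponentially long time scale, although it can be won in $O(n)$ steps. The lower bound says nothing against frame stacking in environments that forget quickly. Finally, $\Gamma$ is measured from the learner's own stationary law, so it does not charge for irreversible mistakes made earlier.

## 9 Related work

Fixed points under aliasing were studied by Singh et al. (1994) and Jaakkola et al. (1995), and their existence by Perkins and Pendrith (2002). Gözel (2026) locates one exactly and separates the two gaps. Russo (2020) bounds the loss of stationary points under state aggregation by a worst-case aggregation error. Subramanian et al. (2022) bound the loss of planning with an approximate information state, and Lambrechts et al. (2025) isolate the aliasing term of a symmetric critic. Theorem 1 needs only an on-policy average, which Lemma 1 controls in every POMDP.

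The closest guarantees are those for finite windows. They cover Q-learning (Kara and Yüksel, 2023), natural actor-critic and mirror descent (Cayci et al., 2024; Anjarlekar et al., 2025; Huang et al., 2026), and planning or model-based learning (Golowich et al., 2023; Jordan and Kamgarpour, 2026). Their errors vanish with the window under filter stability or conditions that imply it. Several give finite-sample bounds, which we do not. Our results identify what happens to on-policy equilibria when those conditions are removed.

Sharan et al. (2018) proved that a window of length $m$ predicts an uncontrolled hidden Markov model with average error $\log|\mathcal S|/m$ in relative entropy. That result suggested Lemma 1, which concerns the hidden state and allows feedback. Its proof uses the monotonicity of relative entropy between filters (Clark et al., 1999).

Combination locks are a standard source of exponential sample lower bounds (Krishnamurthy et al., 2016). Theorem 2 involves no sampling error, and exact policy iteration would solve a fully observed lock. Equilibria among the selves of a forgetful agent go back to Piccione and Rubinstein (1997). Inference from one's own past actions to their forgotten reasons appears in Baliga and Ely (2011). To our knowledge, that effect has not previously been turned into a lower bound on window length.

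## 10 Conclusion

A long enough stack of actions and observations makes every actor-critic equilibrium near-optimal in any finite POMDP. The length required can be exponential in the horizon, even when the policy class needs no memory and the critic has no bias. The obstacle is that an agent with a sliding stack reads its own past actions as evidence about what it has forgotten. Forgetting in blocks removes the exponential cost. It remains open whether natural gradient actors also reach such traps from the uniform policy, and whether learned recurrent memories create them.

## Appendix A. Proofs for Sections 3, 4 and 7

### A.1 Proof of Proposition 1

From (1),

$$
G_t=R_t+\beta v(W_{t+1})+\beta\lambda\,\big(G_{t+1}-v(W_{t+1})\big).
$$

Let $g(s,w)=\mathbb E[G_t\mid S_t=s,W_t=w]\in[0,H]$. The Markov property of $(S_t,W_t)$ and the critic equation give, respectively,

$$
\mathbb E[G_{t+1}\mid W_t,X_{t+1}]=\tilde b_{t+1}\cdot g(\cdot,W_{t+1}),
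\qquad v(W_{t+1})=b(W_{t+1})\cdot g(\cdot,W_{t+1}).
$$

These differ by at most $Hd_t$, which proves (3).

Let $D_t$ be the difference between the values of $\hat Q(W_t,A_t)$ at $\lambda$ and at $1$. The two critics differ by $\mathbb E[D_t\mid W_t]$. Subtracting the two instances of (3), and using Jensen's inequality and stationarity, gives $\|D_t\|\le\beta\|D_t\|+2H\|d_t\|$. Hence $\|D_t\|\le H^2\sqrt{2\iota}$. ∎

### A.2 Proof of Theorem 1

**Step 1: a one-step inequality.** Put $y(w)=V^*(b(w))-v(w)$. Then $y\le H$ and $\Gamma=(1-\beta)\mathbb E\,y(W_t)$.

The Bellman equation says that $V^*(b(w))=\max_{p\in\mathcal P_\epsilon}p\cdot Q^*(w,\cdot)$, where

$$
Q^*(w,a)=\mathbb E[R_t+\beta V^*(\tilde b_{t+1})\mid W_t=w,A_t=a].
$$

At an equilibrium, $v(w)=\max_{p\in\mathcal P_\epsilon}p\cdot\hat Q(w,\cdot)$. The function $V^*$ is a supremum of linear functions with coefficients in $[0,H]$, so it is $H$-Lipschitz in total variation. With $z=Q^*-\hat Q$, these facts and (3) give

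$$
y(w)\le\max_a z(w,a),\qquad z(W_t,A_t)\le\mathbb E\big[\beta y(W_{t+1})+2Hd_t\mid W_t,A_t\big]. \tag{5}
$$

**Step 2: changing the action.** Let $N(c)=\|(y(W_t)-c)_+\|$ and $\xi=\sqrt{2\iota}$, so that $2\|d_t\|\le\xi$. Every action has probability at least $\epsilon$, so

$$
(y(w)-\beta c)_+^2\le\epsilon^{-1}\sum_a\pi(a\mid w)\,(z(w,a)-\beta c)_+^2 .
$$

The second part of (5), Jensen's inequality and stationarity now give

$$
N(\beta c)\le\epsilon^{-1/2}\big(\beta N(c)+H\xi\big).
$$

**Step 3: iterating over levels.** Put $u_k=N(\beta^kH)/(\beta^kH)$. Then $u_0=0$ and $u_{k+1}\le\epsilon^{-1/2}(u_k+\beta^{-k-1}\xi)$. Since $\sqrt\epsilon/\beta\le\frac12$,

$$
u_k\le\frac{\xi\,\epsilon^{-k/2}}{\beta}\sum_{j<k}\Big(\frac{\sqrt\epsilon}\beta\Big)^j\le4\xi\epsilon^{-k/2}.
$$

Therefore $\Gamma\le\beta^k(1+4\xi\epsilon^{-k/2})$ for every $k\ge0$.

If $0<32\iota\le1$, take the largest $k$ with $\epsilon^k\ge32\iota=16\xi^2$. Then $\beta^{k+1}<(32\iota)^\alpha$, and

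$$
\Gamma\le2\beta^k\le4(32\iota)^\alpha\le10\,\iota^\alpha .
$$

If $\iota=0$, let $k\to\infty$. If $32\iota>1$, the claimed bound exceeds one. ∎

### A.3 Proof of Proposition 2

If $W_t$ has length at most $m-2$, then $W_{t+1}=(W_t,X_{t+1})$ and $d_t=0$. Starting from $y\le H$ at length $m-1$, backward induction in (5) gives $y(w)\le\beta^{m-1-\ell}H$ at length $\ell$. In stationarity the length is uniform on $\{0,\dots,m-1\}$. Hence $\Gamma\le\frac1m\sum_{k\ge0}\beta^k=H/m$. ∎

## Appendix B. Proof of the lower bound

All estimates below hold for $n$ larger than an absolute constant.

Under $\pi_q$, each action is the target flipped by an independent coin of bias $q$. Outside second slots the target is $0$, so the action equals the coin. The observations depend only on the announcements and the first-slot coins, and they form a Markov chain. Re-armings are independent of all frames. We condition throughout on the position of time $t$ in its round, which the stack shows.

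### B.1 Four estimates

Let $\rho(q)=\mathbb P(\mathrm{Bin}(n,q)\ge n/4)$ be the probability that a round is open. It increases with $q$. Put $\omega=\epsilon^{n/24}$. Then

$$
\rho(\epsilon)\le\delta,\qquad \delta\le\omega,\qquad \frac{\delta}{\rho(\sqrt\epsilon)}\le(n+1)\,\omega,\qquad \frac{2^n\epsilon^{3n/8}}\delta\le\omega. \tag{6}
$$

The first estimate follows from a union bound and $\binom n{n/4}\le(256/27)^{n/4}$.

For the third, the mode $n/4$ of $\mathrm{Bin}(n,\frac14)$ has mass at least $1/(n+1)$. Comparing likelihoods, and using $\sqrt\epsilon\le\frac14$, gives $\rho(\sqrt\epsilon)\ge(4\sqrt\epsilon)^{n/4}/(n+1)$.

The last three estimates now reduce to the fact that $10\epsilon$, $2.5\sqrt\epsilon$ and $1.6\sqrt\epsilon$ are all at most $\epsilon^{1/6}$ when $\epsilon\le1/16$.

### B.2 Proof of Lemma 2

Consider the last re-arming before time $t+j$, and call the first closing slot after it the *deciding slot*. If $L_{t+j}=1$, the deciding slot is the fourth slot of a complete round, and the lock was armed during it.

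**Step 1: fourth slots that the agent cannot see.** The identity of the deciding slot does not depend on fourth-slot coins. The coins of fourth slots disjoint from $[t-m,t]$ are jointly independent of that identity and of $(W_t,A_t)$. By Hoeffding's inequality, the conditional probability that the deciding slot is such a slot and contains at least $3n/4$ ones is at most $e^{-n/8}$.

At most $m$ fourth slots meet $[t-m,t]$. Fix one of them, slot $s$, where slot $k$ covers the times $kn,\dots,kn+n-1$. Note that $t\ge sn$. Let $B$ be the event that the lock is armed during slot $s$, its round is open, and slot $s-2$ contains at least $3n/4$ ones. It remains to bound $\mathbb P(B\mid w,a)$.

**Step 2: the case $q\ge\sqrt\epsilon$.** Targets at times $t-m$ and later depend only on observations after time $t-2m$. So the rounds that end before time $t-2m$ are open with probability $\rho(q)$ each, independently of one another and of $(W_t,A_t)$.

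Take the last open round among them. On $B$, a re-arming occurred between the end of that round and the start of slot $s$. The expected number of slot ends in this period is at most $2m/n+5+4/\rho(q)$. By (6),

$$
\mathbb P(B\mid w,a)\le\gamma\Big(m+\frac4{\rho(q)}\Big)\le\big(nm+4n(n+1)\big)\,\omega .
$$

**Step 3: the case $q\le\sqrt\epsilon$.** Let $M=\lfloor(m-1)/n\rfloor\ge1$ and $k=s-2-M$. The inequalities $Mn<m\le(M+1)n$ have three consequences:

1. A sign announced in slot $k$ is still in the stack at the corresponding step of slot $s-2$.
2. A sign announced in an earlier slot is not.
3. No observation from slot $k$ is in $W_t$.

Let $E$ be the event that none of the slots $k,\dots,s-1$ is closing, the round of slot $s$ is open, and slot $s-2$ contains at least $3n/4$ ones. On $B\setminus E$, the lock was re-armed at the end of one of these $M+2$ slots. This has conditional probability at most $m\gamma$.

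Condition on the frames before slot $k$, and take a sequence of later observations and actions, through $A_t$, that lies in $E$. By fact 2, all its targets in slot $s-2$ are $0$. The actions of that slot therefore contribute a factor at most $q^{3n/4}$ to its probability.

Now insert an announcement in slot $k$, keeping every action and every other observation. No other announcement or open round intervenes, so the new code is used in slot $s-2$, and no target outside that slot changes. By fact 1, the targets in that slot become independent fair bits. After averaging over the code, its actions contribute the factor $2^{-n}$.

The modified sequences thus have total probability at least $\delta\,2^{-n}q^{-3n/4}$ times that of the original. By fact 3, they have the same $(W_t,A_t)$. Distinct originals give disjoint sets of modified sequences. Hence, by (6),

$$
\mathbb P(E\mid w,a)\le\frac{2^nq^{3n/4}}{\delta}\le\omega,
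\qquad\text{and so}\qquad
\mathbb P(B\mid w,a)\le(nm+1)\,\omega .
$$

**Step 4: summing.** In both cases,

$$
\mathbb P(L_{t+j}=1\mid w,a)\le e^{-n/8}+7n^2m^2\omega .
$$

Since $m^2\omega\le\epsilon^{n(1/24-1/50)}\le e^{-0.06n}$, this is at most $e^{-n/20}$. ∎

### B.3 Proof of Theorem 2(b)

The function $\hat Q$ is linear in the reward. We compute the contribution of each term of (4) to $\hat Q(w,1)-\hat Q(w,0)$. The constant term contributes nothing.

**The prize.** By Lemma 2, the critic map for the reward $(1-2\eta)L_t$ preserves the range $[0,He^{-n/20}]$. Its fixed point and its $\hat Q$ lie in that range. The contribution is therefore at most $He^{-n/20}\le\eta'/4$ in absolute value.

**The cost outside second slots.** Actions there are independent coins, so the critic for this term depends only on the position in the round. The contribution is $-\eta$ outside second slots and $0$ inside them.

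**The copying term.** This reward has absolute value at most $\frac32\eta'$. Its contribution is therefore at most $3\eta'H\le0.3\eta$ in absolute value. Inside second slots we compute it exactly.

Let $O_t$ be the list of observations in $W_t$. For $j\ge0$ write $\chi_{t+j}=\chi^{\rm old}+\chi^{\rm new}$, according to whether the sign used at time $t+j$ was displayed by time $t-m$ or later.

A sign is used at most once, and an old sign is outside the stack when it is used. It therefore influences no action. Reversing it preserves probabilities and leaves $(W_t,A_t,A_{t+j})$ unchanged. Hence

$$
\mathbb E[\chi^{\rm old}A_{t+j}\mid W_t,A_t]=0 .
$$

The remainder $(\chi^{\rm new}-\frac12)A_{t+j}$ is a function of $O_t$, the later observations, and the coin at time $t+j$. Given the frames up to time $t$, the law of the later observations depends only on $Y_t$.

It follows that the critic map for this term sends functions of $O_t$ to functions of $O_t$, so its fixed point is such a function. An action in a second slot does not affect later observations or targets. It therefore changes $\mathbb E[G_t\mid W_t,A_t]$ only through the first reward. The contribution is exactly

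$$
\eta'\big(\mathbb E[\chi_t\mid W_t=w]-\tfrac12\big).
$$

This equals $\eta'/2$ when the target is $1$, and is at most $-\eta'/2$ when the target is $0$.

**Total.** Outside second slots the target is $0$, and the total is at most $-\eta+0.3\eta+\eta'/4<0$. Inside them the total favours the target by at least $\eta'/4$.

The greedy policy under every $\pi_q$ is thus $\pi_\epsilon$. Started from $\pi_{1/2}$, the iterates of (2) are $\pi_{q_k}$ with $q_{k+1}-\epsilon=(1-h_k)(q_k-\epsilon)$. They converge to $\pi_\epsilon$. ∎

### B.4 Proof of Theorem 2(a) and (c)

**Part (a).** Under this policy a round is complete with probability at least $1-3e^{-9n/128}$, by Hoeffding's inequality. The lock is won at a given time unless one of three things happens:

- It was re-armed at one of the last four slot ends.
- One of the three slots after the last re-arming was an announcement.
- The first round to end after that re-arming was incomplete.

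Re-armings are independent of announcements and actions. These events therefore have total probability at most $4\gamma+3\delta+3e^{-9n/128}\le\eta$. Since $R_t\ge(1-2\eta)L_t$, we obtain $J\ge1-3\eta$.

**Part (c).** Lemma 2 gives $J(\pi_\epsilon)\le e^{-n/20}+\eta+\eta'\le3\eta$.

For $\Gamma$, let the controller that takes over play $0$ with probability $1-\epsilon$ until the next round begins, and $1$ with probability $1-\epsilon$ afterwards. Up to the start of that round, closing slots and re-armings have their stationary law under $\pi_\epsilon$.

By (6), each slot is closing with probability at most $2\delta$. The expected number of slots since the last re-arming is at most $1/\gamma$. So the lock is armed at the start of the round with probability at least $1-2/n$.

With probability $1-o(1)$ the round is also complete and free of announcements. The lock is then won within $8n$ steps of the takeover. It remains won $j$ steps later with probability at least $1-(j+1)\gamma$. The controller's normalized value is therefore at least

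$$
(1-o(1))\,(1-2\eta)\,(1-\gamma H)\,\beta^{8n}\ge\tfrac9{10}\beta^{8n},
$$

because $\gamma H\le n\omega e^{n/100}\to0$. Subtract $J(\pi_\epsilon)$. ∎

## Appendix C. Proof of Theorem 3

**The environment.** Let $\kappa=(1-\epsilon)/\epsilon$, and let $n=O(\log m)$ be the least integer with $\kappa^{(1-2\epsilon)n-2}\ge200m$. A round consists of $n$ effort steps followed by one door step. It *qualifies* if at least $\lfloor(1-\epsilon)n\rfloor$ of its effort actions are $1$.

At each time an *alarm* occurs independently with probability $\delta_0=1/(100m)$. A *mark* is an alarm or the time just after a qualifying round. Observations show the position in the round, both kinds of mark, and the last reward.

The target is $1$ at an effort step if the latest mark is an alarm that occurred exactly $m$ steps before this round's door step. Otherwise the target is $0$. It is a function of the $m$-stack.

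At the door step $t$ of a qualifying round, set $\sigma_t=1$ if $[t-2m,t]$ contains no mark, and $\sigma_t=-1$ otherwise. At all other times $\sigma_t=0$. Rewards are Bernoulli with mean

$$
\frac12+\frac{\mathbf 1\{A_t=\text{target}\}-(1-\epsilon)}m+\frac{\sigma_t\,(A_t-\epsilon)}4 .
$$

The state holds the position, the count of ones, and the kind and capped age of the latest mark. That makes $O(n^2m)\le m^2$ states.

**The equilibrium.** Let $\pi$ play the target with probability $1-\epsilon$. Its expected reward is $\frac12$ after every history. So $v\equiv H/2$ is both the true value and the critic for every $\lambda$, and actions are ranked by their immediate reward. The target is strictly better provided that $\mathbb P(\sigma_t=1\mid W_t)\le\frac12$ at qualifying doors.

Condition on the past before time $t-m$, take a continuation with $\sigma_t=1$, and insert an alarm at time $t-m$. This leaves $W_t$ unchanged and makes $\sigma_t=-1$. Its only other effect before time $t$ is to change the current round's effort targets from $0$ to $1$.

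The likelihood of the actions rises by a factor of at least $\kappa^{(1-2\epsilon)n-2}\ge2/\delta_0$. The likelihood of the rewards changes by a factor of at least $(1-4/m)^n\ge\frac12$. The alarm contributes a factor of at least $\delta_0$. So the modified continuation is at least as likely as the original. The modification is injective, which proves the required bound.

**The gap.** Under $\pi$, a round qualifies with probability at most $2\delta_0$. The relevant alarm accounts for at most $\delta_0$, and the same likelihood ratio bounds the rest by $\delta_0/2$. Hence the interval $[t-2m,t]$ before a door contains a mark with probability at most $3\delta_0(2m+1)\le0.09$.

If the controller takes over at the start of a round, let it play $1$ with probability $1-\epsilon$ throughout that round. At all other times let it play $0$ with probability $1-\epsilon$. In the first case it qualifies with probability at least $\frac12$, because the median of a binomial law is at least the floor of its mean. This event is independent of the marks up to the door.

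Its expected gain at that door is at least $\frac12\cdot\frac14(1-2\epsilon)(0.82)\ge\frac1{12}$. Other doors contribute zero, and missing the target costs at most $1/m$ per step. Therefore

$$
\Gamma\ge\frac{(1-\beta)\,\beta^n}{12\,(n+1)}-\frac1m .
$$

Here $\beta^n$ is of order $m^{-\alpha'}$, where $\alpha'=\log(1/\beta)/\big((1-2\epsilon)\log\kappa\big)$. For $\epsilon\le1/16$ we have $\log\kappa\ge(1-0.39\epsilon)\log(1/\epsilon)$ and $(1+3\epsilon)(1-2.39\epsilon)>1$. Thus $\alpha'<(1+3\epsilon)\alpha<1$, and the claim follows for large $m$. ∎

## Appendix D. Assumptions ledger

| statement | scope | status |
|---|---|---|
| Lemma 1 (forgetting rate) | every finite POMDP and stack policy | proven |
| Proposition 1 (critic) | every memory, policy and $\lambda$ | proven |
| Theorem 1 (upper bound) | every memory, equilibrium and $\lambda$ | proven |
| Theorem 2, Corollary 1(ii) | one POMDP, exponentially many $m$, actor (2) | proven |
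| Theorem 3 (exponent) | POMDP depends on $m$ | proven |
| Proposition 2 (emptied stack) | every finite POMDP and equilibrium | proven |
| Proposition 3 (no actions) | one POMDP, every $m$ | proven |
| gradient actors reach the trap from the uniform policy | not claimed | open |
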